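\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathsf T}}
\def\a{\mathbf a}\def\b{\mathbf b}\def\cc{\mathbf c}\def\e{\mathbf e}
\def\oo{\mathbf o}\def\u{\mathbf u}\def\v{\mathbf v}\def\w{\mathbf w}
\def\x{\mathbf x}\def\y{\mathbf y}\def\z{\mathbf z}
\def\Ab{\mathsf A}\def\Bb{\mathsf B}\def\Cb{\mathsf C}\def\Mb{\mathsf M}
\def\Nb{\mathsf N}\def\Ob{\mathsf O}\def\Ub{\mathsf U}\def\Xb{\mathsf X}
\def\Zb{\mathsf Z}
\def\AA{\mathcal A}\def\CC{\mathcal C}\def\FF{\mathcal F}\def\GG{\mathcal G}
\def\SS{\mathcal S}\def\UU{\mathcal U}\def\XX{\mathcal X}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
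\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Concave tents without duality:\\ a short proof from a single trace estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A concave tent is a concave function that coincides with a given objective on the feasible set. Gabl showed that, for a large class of objectives, the optimal value function of a conic problem yields a closed concave tent. We give a short elementary proof of this theorem. It rests on one estimate, which bounds the trace of a lifted variable's deviation from its intended value by a constraint residual. The residual vanishes on the feasible set, which gives exactness, and it is locally bounded, which gives closedness. Neither conic duality, nor recession cones, nor rank-one decompositions are needed. The estimate also yields a sharp square-root bound on the amount by which the tent can exceed the objective.
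\end{abstract}

\noindent{\bf Keywords:} Nonconvex Optimization, Conic Optimization, Concave Extensions, Error Bounds

\section{Introduction}

The subject of this note is the problem
\begin{equation}\label{eq:problem}
\inf\{f(\x)\colon \x\in\XX\},
\end{equation}
in which no convexity is required of $f$ or of $\XX\subseteq\R^n$. Suppose that $g$ is concave and equals $f$ on $\XX$. At a convex combination of points of $\XX$, the value of $g$ is at least the smallest value of $f$ at these points. Minimizing $g$ over $\conv(\XX)$ therefore gives the optimal value of \eqref{eq:problem}. Gabl \cite{Gabl} calls such a function a \emph{concave tent}.

Concave reformulations of zero-one programs go back to Raghavachari \cite{Rag}, and the broader notion of concave and convex extensions is due to Crama \cite{Crama} and to Tawarmalani and Sahinidis \cite{TS}. In another line of work, envelopes and underestimators are obtained by lifting a quadratic problem to a matrix space and treating the original variable as a parameter, see \cite{Anst,Yil,GB}. The main theorem of \cite{Gabl} (Theorem 8 there) joins the two: every semidefinite lifting with suitable linear equations produces a closed concave tent.

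The only proof of this theorem that we are aware of is the original one, which has two separate parts. For closedness, it shows that the lifted feasible set has no direction of recession and invokes strong conic duality to write the optimal value as an infimum of affine functions. For exactness, it first shows that the lifted square of $\x$ equals $\x\x\T$. It then decomposes the full matrix variable into rank-one terms and determines the bilinear block from the extreme rays of the semidefinite cone.

\section{Contribution}

We replace both parts by a single inequality, Lemma~\ref{lem:trace}.
\begin{itemize}
\item Exactness follows by subtracting from the \emph{whole} matrix variable the outer product of its first column. The inequality forces a block of rows of the difference to vanish, which identifies the quadratic and the bilinear block at once.
\item Closedness follows from the same inequality by passing to a convergent subsequence. No dual problem is formed.
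\item Outside $\XX$, the inequality bounds $g-f$ from above, a conclusion that is not contained in \cite{Gabl}.
\end{itemize}
The proof uses only the Cauchy--Schwarz inequality and compactness in finite dimensions, and its ingredients have familiar origins. Lemma~\ref{lem:trace} is a quantitative form of the Schur complement step that Gabl applies to a principal submatrix. The arguments for concavity and for $g\geq f$ on $\XX$ are the same as in \cite{Gabl}. Passing from zero diagonal entries to zero rows is the most basic instance of facial reduction \cite{BW}, and the subsequence argument is the usual one behind Berge's maximum theorem \cite{Berge}.

\subsection{Notation}

We largely keep the notation of \cite{Gabl}. The symmetric and the positive semidefinite (psd) matrices of order $n$ form the sets $\SS^n$ and $\SS^n_+$. The zero vector and the zero matrix are $\oo$ and $\Ob$, the first unit vector is $\e_1$, and $\Ab\bullet\Bb=\Tr(\Ab\T\Bb)$. We abbreviate
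\[
(\x,\Xb)\coloneqq\begin{bmatrix}1&\x\T\\ \x&\Xb\end{bmatrix},
\qquad
\GG(\XX)\coloneqq\cl\conv\{(\x,\x\x\T)\colon \x\in\XX\}.
\]
The set $\GG(\XX)$ is compact whenever $\XX$ is bounded. Every psd matrix $\Nb$ satisfies
\begin{equation}\label{eq:minor}
\Nb_{ij}^2\leq \Nb_{ii}\Nb_{jj}.
\end{equation}
Thus its entries are bounded in absolute value by its trace, and a row with zero diagonal entry is zero.

\section{Definition and assumptions}

\begin{defn}
A \emph{concave tent} of $f$ over $\XX$ is a function $g$ that is concave on $\conv(\XX)$ and satisfies $g=f$ on $\XX$.
\end{defn}

We allow the value $-\infty$ and put $\sup\emptyset=-\infty$. A concave function $g\colon\R^n\to\R\cup\{-\infty\}$ is \emph{proper} if it is finite somewhere and \emph{closed} if it is upper semicontinuous. The next two assumptions are the hypotheses of \cite[Theorem 8]{Gabl}.

\begin{asm}\label{asm:f}
We have $f(\x)=h(\x)+\max_{\u\in\UU}p(\u,\x)$, where $h$ is closed, proper and concave, $\UU\subseteq\R^q$ is nonempty, compact and convex, and
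\[
p(\u,\x)\coloneqq \x\T\Ab\x+2\a\T\x+2\u\T\Bb\x+\u\T\Cb\u+2\cc\T\u
\]
with $\Ab\in\SS^n$, $\Bb\in\R^{q\times n}$, $\Cb\in\SS^q$, $\a\in\R^n$ and $\cc\in\R^q$.
\end{asm}

\begin{asm}\label{asm:X}
The set $\CC$ is closed and convex with $\GG(\UU\times\XX)\subseteq\CC\subseteq\SS^{n+q+1}_+$. The linear map $\AA\colon\SS^n\times\R^n\to\R^m$ and the vector $\b\in\R^m$ satisfy
\begin{align}
\{(\x,\Xb)\in\SS^{n+1}_+\colon \AA(\Xb,\x)=\b\}&\supseteq\GG(\XX),\label{eq:valid}\\
\{\Zb\in\SS^n_+\colon \AA(\Zb,\oo)=\oo\}&=\{\Ob\}.\label{eq:kernel}
\end{align}
\end{asm}

\section{Constructing concave tents from a trace estimate}

We first describe the conic problem, then prove the estimate, and then deduce the theorem. The variable and the linear objective of the conic problem are
\begin{equation}\label{eq:M}
\Mb=\begin{bmatrix}1&\u\T&\x\T\\ \u&\Ub&\Psi\T\\ \x&\Psi&\Xb\end{bmatrix},
\qquad
\ell(\Mb)\coloneqq\Ab\bullet\Xb+2\a\T\x+2\Bb\T\bullet\Psi+\Cb\bullet\Ub+2\cc\T\u .
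\end{equation}
The theorem has two versions, which we treat together. Fix a set $\GG_\UU$ such that either
\begin{itemize}
\item[a)] $\GG_\UU=\GG(\UU)$, or
\item[b)] $\Cb=\Ob$, the set $\GG_\UU\supseteq\GG(\UU)$ is compact and convex, and $(\u,\Ub)\in\GG_\UU$ implies $\u\in\UU$.
\end{itemize}
For given $\x\in\R^n$, let $\FF(\x)$ be the set of matrices $\Mb$ as in \eqref{eq:M} with
\[
\Mb\in\CC,\qquad (\u,\Ub)\in\GG_\UU,\qquad \AA(\Xb,\x)=\b,
\]
and define
\[
\varphi(\x)\coloneqq\sup\{\ell(\Mb)\colon \Mb\in\FF(\x)\},\qquad g\coloneqq h+\varphi .
\]

\begin{lem}\label{lem:trace}
Under Assumption~\ref{asm:X} there is a $\kappa>0$ with the following property. If $\x\in\R^n$ and $\Mb\in\FF(\x)$ has first column $\y$, then
\[
\Nb\coloneqq\Mb-\y\y\T=
\begin{bmatrix}0&\oo\T&\oo\T\\ \oo&\Ub-\u\u\T&\Psi\T-\u\x\T\\ \oo&\Psi-\x\u\T&\Xb-\x\x\T\end{bmatrix}
\]
is psd, and
\begin{equation}\label{eq:trace}
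\Tr(\Xb-\x\x\T)\leq\delta(\x)\coloneqq\kappa\,\|\b-\AA(\x\x\T,\x)\|_2 .
\end{equation}
\end{lem}

\begin{proof}
As $\Mb$ is psd and $\e_1\T\Mb\e_1=1$, the Cauchy--Schwarz inequality gives $(\z\T\y)^2=(\z\T\Mb\e_1)^2\leq\z\T\Mb\z$ for all $\z$, so $\Nb$ is psd. By \eqref{eq:kernel}, the function $\|\AA(\Zb,\oo)\|_2$ has a positive minimum $1/\kappa$ on the compact set $\{\Zb\in\SS^n_+\colon\Tr\Zb=1\}$. Hence $\Tr\Zb\leq\kappa\|\AA(\Zb,\oo)\|_2$ on $\SS^n_+$. Apply this to the block $\Zb=\Xb-\x\x\T$ of $\Nb$, for which $\AA(\Zb,\oo)=\b-\AA(\x\x\T,\x)$.
\end{proof}

\begin{thm}[{Gabl \cite[Theorem 8]{Gabl}}]\label{thm:main}
Under Assumptions~\ref{asm:f} and~\ref{asm:X}, and in both cases a) and b), $g$ is a closed concave function from $\R^n$ to $\R\cup\{-\infty\}$ that equals $f$ on $\XX$. In particular, $g$ is a concave tent of $f$ over $\XX$, and it is proper if $\XX$ contains a point at which $f$ is finite.
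\end{thm}

\begin{proof}
\emph{Exactness.} Let $\x\in\XX$ and $p^*\coloneqq\max_{\v\in\UU}p(\v,\x)$. By \eqref{eq:valid} we have $\AA(\x\x\T,\x)=\b$, that is, $\delta(\x)=0$. For $\v\in\UU$ and $\y=[1,\v\T,\x\T]\T$, the matrix $\y\y\T$ thus lies in $\FF(\x)$ and has objective value $p(\v,\x)$. Hence $\varphi(\x)\geq p^*$.

Conversely, let $\Mb\in\FF(\x)$. By \eqref{eq:trace}, the last $n$ diagonal entries of the psd matrix $\Nb$ vanish, and with them its last $n$ rows. So $\Psi=\x\u\T$ and $\Xb=\x\x\T$, and $\ell(\Mb)$ equals
\begin{equation}\label{eq:affine}
\x\T\Ab\x+2\a\T\x+2\u\T\Bb\x+\Cb\bullet\Ub+2\cc\T\u .
\end{equation}
This affine function of $(\u,\Ub)$ takes the value $p(\v,\x)\leq p^*$ at each point $(\v,\v\v\T)$ with $\v\in\UU$. It is therefore at most $p^*$ on their closed convex hull $\GG(\UU)$, which settles case a). In case b) it equals $p(\u,\x)\leq p^*$. Thus $\varphi(\x)=p^*$ and $g(\x)=f(\x)$.

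\emph{Closedness.} Let $\x_k\to\x$ in $\R^n$ and $\Mb_k\in\FF(\x_k)$. By \eqref{eq:trace},
\[
\Tr\Mb_k\leq 1+\Tr\Ub_k+\|\x_k\|_2^2+\delta(\x_k),
\]
which is bounded because $\GG_\UU$ is compact and $\delta$ is continuous. So the psd matrices $\Mb_k$ have a convergent subsequence, and its limit lies in $\FF(\x)$ since all constraints are closed. Taking $\x_k=\x$ shows that $\FF(\x)$ is compact, so $\varphi<\infty$ and finite values of $\varphi$ are attained. Taking maximizers for the $\Mb_k$ then shows, for $t\in\R$, that $\varphi(\x_k)\geq t$ for all $k$ implies $\varphi(\x)\geq t$. Thus $\varphi$ is upper semicontinuous, and so is $h+\varphi$.

\emph{Concavity.} The constraints are convex, so $\lambda\FF(\x_1)+(1-\lambda)\FF(\x_2)\subseteq\FF(\lambda\x_1+(1-\lambda)\x_2)$ for $0<\lambda<1$. Taking the supremum of $\ell$ on both sides shows that $\varphi$ is concave, and so is $h+\varphi$.
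\end{proof}

\begin{rem}
In \cite[Definition 1]{Gabl} the function $f$ is real-valued, and then our condition for properness is exactly the condition $\XX\neq\emptyset$ of the original theorem. If $h$ may take the value $-\infty$, nonemptiness alone is not enough. For $n=1$, $\XX=\{0\}$, $\AA(X,x)=X$ and $b=0$, the set $\FF(x)$ is empty unless $x=0$, so $g\equiv-\infty$ whenever $h(0)=-\infty$.
\end{rem}

The binary case, which is proved first in \cite{Gabl} and reused in the general argument, needs no separate treatment.

\begin{exmp}
Let $\XX\subseteq\{0,1\}^n$, let $\UU$ lie in the Euclidean unit ball, and let $f(\x)=\max_{\u\in\UU}\{\u\T\Bb\x+\cc\T\u\}$. Take $\AA(\Xb,\x)=\diag(\Xb)-\x$ and $\b=\oo$. Then \eqref{eq:valid} follows from $x_i^2=x_i$, and \eqref{eq:kernel} from \eqref{eq:minor}. The set $\GG_\UU=\{(\u,\Ub)\in\SS^{q+1}_+\colon\u\in\UU,\ \Tr\Ub\leq1\}$ is as in case b). With $\Bb$ and $\cc$ halved, Theorem~\ref{thm:main} gives \cite[Theorem 7]{Gabl}.
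\end{exmp}

\section{Quality of the concave tents}

So far we have used only that $\delta$ is continuous and vanishes on $\XX$. Its size measures how far the tent can rise above $f$. The square root below comes from an off-diagonal block, as in Sturm's error bounds for linear matrix inequalities \cite{Sturm}.

\begin{prop}\label{prop:error}
In the setting of Theorem~\ref{thm:main}, choose $\rho\geq0$ with $\Tr\Ub\leq\rho^2$ for all $(\u,\Ub)\in\GG_\UU$. Then, for all $\x\in\R^n$,
\[
g(\x)\leq f(\x)+\|\Ab\|_F\,\delta(\x)+2\rho\,\|\Bb\|_F\sqrt{\delta(\x)} .
\]
\end{prop}

\begin{proof}
Let $\Mb\in\FF(\x)$. Summing \eqref{eq:minor} over the respective blocks of $\Nb$ and using \eqref{eq:trace} gives
\[
\|\Xb-\x\x\T\|_F^2\leq\delta(\x)^2,\qquad
\|\Psi-\x\u\T\|_F^2\leq\Tr(\Ub-\u\u\T)\,\delta(\x)\leq\rho^2\delta(\x).
\]
The value $\ell(\Mb)$ is the sum of \eqref{eq:affine} and $\Ab\bullet(\Xb-\x\x\T)+2\Bb\T\bullet(\Psi-\x\u\T)$. Our argument that \eqref{eq:affine} is at most $\max_{\v\in\UU}p(\v,\x)$ did not use $\x\in\XX$. Bound the other two terms by the Cauchy--Schwarz inequality, take the supremum over $\Mb$, and add $h(\x)$.
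\end{proof}

Neither the square root nor its factor $2$ can be improved in general, as the next example shows.

\begin{exmp}
Let $\XX=\{0,1\}$, $\UU=[-1,1]$, $h=0$ and $p(u,x)=2ux$, so that $f(x)=2|x|$. Take $\CC=\SS^3_+$, $\GG_\UU=\GG(\UU)$, $\AA(X,x)=X-x$ and $b=0$, which allows $\kappa=\rho=1$. For $x\in[0,1]$ put $\w=[\sqrt x,1,\sqrt x]\T$. The matrix
\[
\w\w\T+(1-x)\,\e_1\e_1\T=
\begin{bmatrix}1&\sqrt x&x\\ \sqrt x&1&\sqrt x\\ x&\sqrt x&x\end{bmatrix}
\]
lies in $\FF(x)$, because $(\sqrt x,1)$ is a convex combination of $(1,1)$ and $(-1,1)$. Its objective value is $2\sqrt x$. Together with Proposition~\ref{prop:error} this gives
\[
2\sqrt x-2x\leq g(x)-f(x)\leq2\sqrt{x(1-x)},
\]
and the ratio of the two bounds tends to $1$ as $x\downarrow0$.
\end{exmp}

\subsection*{Conclusion}

Exactness and closedness of Gabl's concave tents both follow from the trace estimate \eqref{eq:trace}, which also controls the tents away from the feasible set. Conic duality remains useful for computing approximate supergradients, as in \cite{Gabl}, but the construction can be justified without it.

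\end{document}
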